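# Batched Evaluation of Spiking Layers with Alpha Synaptic Function: How Many Matrix Multiplications Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A conventional layer processes a batch with one matrix multiplication. A temporally coded spiking layer is instead evaluated by sorting its input spikes and taking them one at a time. We study how far this can be improved for alpha neurons with a fixed decay constant $\tau$ and input times in $[0,1]$. Consider $b$ examples, $n$ inputs and $m$ neurons, and let $\rho$ be the ratio of a neuron's total absolute weight to the error tolerated in its threshold. We give a randomised algorithm that uses $\sqrt\rho$ matrix multiplications, up to logarithmic factors. We prove unconditionally that methods which recover each spike time from the corresponding entries of such products need order $\min(n,\sqrt\rho)$ of them in the worst case, up to a factor of the word length. Under the Orthogonal Vectors hypothesis, and for polynomially related parameters, no algorithm of any kind improves polynomially on time $bm\min(n,\sqrt\rho)$. Both lower bounds hold for weights in $\{-1,0,1\}$. For non-negative weights they hold if $\tau>1$, but not in general if $\tau\le1$. When $b=m=n$, the hypothesis makes an accurate forward pass essentially cubic, whereas we compute the backward pass in $O(n^{2.69})$ operations.

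## 1 Introduction

Networks that encode information in the times of single spikes can be trained by differentiating those times. This approach began with SpikeProp [1] and was developed for non-leaky neurons by Mostafa [2]. Comşa et al. [3] carried it over to the alpha synaptic function, which rises and then decays. Exact gradients are also available for other leaky neurons [4, 5].

Comşa et al. identify a practical obstacle in their discussion. Conventional networks owe their speed to matrix multiplication, and the spiking forward pass does not seem to have that form. Their algorithm sorts the spikes of an example and feeds them to each neuron in order, checking for a threshold crossing after each one. They give no proof that the obstacle is inherent. It could be a feature of this algorithm alone.

Recent work has approached the problem from the engineering side. Morrill, Pehle and Zador [6] process chunks of sorted spikes with associative scans. This shortens the sequential computation, but the work for each example and neuron remains linear in the number of spikes. Sakemi et al. [7] avoid sorting by assigning each spike to neighbouring points of a time grid. We know of no previous lower bound for evaluating a spiking layer on a batch, and of no exact algorithm with a subcubic guarantee. The closest result in spirit concerns attention, whose cost Alman and Song [8] related to the size of its entries.

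Here we show that the obstacle is inherent and measure it. The cost of a layer is governed by the square root of the precision demanded at the threshold. The decay of the alpha function plays a distinct role: as soon as it begins within the input window, purely excitatory layers become as hard as layers with inhibition. We also find cases that admit faster exact algorithms, including the backward pass, and we prove that the sorting algorithm makes poor use of a small fast memory.

Several tools are borrowed. Our approximate algorithm combines adaptive piecewise linear approximation [9] with the count-min sketch [10]. Reducing set disjointness to the estimation of a maximum follows Alon, Matias and Szegedy [11]. The exact algorithms use the blocking idea of Matoušek [12], and the memory bound uses the phase argument of Hong and Kung [13]. All proofs are in the Appendix.

## 2 Methods

### 2.1 Temporal coding and the alpha function

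We use the model of [3]. Let $\alpha(t)=te^{-\tau t}$ for $t\ge0$ and $\alpha(t)=0$ otherwise. The rational constant $\tau>0$ is fixed, and implied constants may depend on it.

In example $s$, input $i$ spikes at time $x_{si}\in[0,1]$ or is silent, which we write as $x_{si}=\infty$. Synchronisation pulses count as inputs whose times do not depend on $s$. Neuron $j$ has weight vector $w_j$, a column of the $n\times m$ matrix $W$. Its potential and spike time are

$$V_{sj}(t)=\sum_{i=1}^n w_{ij}\,\alpha(t-x_{si}),\qquad T_{sj}=\inf\{t:V_{sj}(t)\ge\theta\},$$

where $\theta>0$ and $\inf\emptyset=\infty$. We omit $s$ and $j$ when they are fixed. Between input spikes,

$$V(t)=e^{-\tau t}(At-B),\qquad A=\sum_{x_i\le t}w_ie^{\tau x_i},\quad B=\sum_{x_i\le t}w_ix_ie^{\tau x_i}.\tag{1}$$

The *event-driven algorithm* of [3] updates $(A,B)$ at each input and solves $V=\theta$ with the Lambert function. After sorting, it takes $O(bmn)$ steps for $b$ examples.

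### 2.2 Accuracy of a spike time

A time $\hat T\in[0,\infty]$ is **$\eta$-accurate** if

- $V(t)\le\theta+\eta$ for all finite $t\le\hat T$, and
- $V(\hat T)\ge\theta-\eta$ when $\hat T$ is finite.

The exact spike time always qualifies. A forward pass at **resolution** $\rho\ge2$ must return $\eta$-accurate times for all pairs $(s,j)$, given that $\|w_j\|_1\le\rho\eta$ for every $j$. We write

$$g=\min(n,\sqrt\rho),\qquad N=bmn\rho,$$

and $\tilde O$ hides powers of $\log N$.

A useful special case is the **unit scale**: $\|w_j\|_2\le1$, $\theta=1$ and $\eta=1/4$. Zero-mean Glorot initialisation of a square layer gives weights of this order. Here we may take $\rho=4\sqrt n$.

### 2.3 Measures of cost

**Products.** Fix an example $x$ and a neuron $w$. A *product query* returns

$$\varphi_1(w_1)\oplus\dots\oplus\varphi_n(w_n),$$

where $\oplus$ is any commutative and associative operation on $\kappa$-bit words. The functions $\varphi_i$ may depend arbitrarily on $x$, on random bits and on earlier answers. The algorithm sees $w$ only through these queries, and all other computation is free.

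An entry $(FW)_{sj}$ of a matrix product in exact fixed-point arithmetic is such a query, for any matrix $F$ computed from the batch. So are entries of masked products, max-plus products, and products with entrywise functions of $W$. Reading one weight to $\kappa$ bits is also a query.

**Time.** For $\eta$-accurate computation we use the word RAM with $O(\log N)$-bit numbers. For exact computation we count real arithmetic operations, comparisons, exponentials and Lambert evaluations.

Our lower bounds on time assume the **Orthogonal Vectors (OV) hypothesis**: for no $\epsilon>0$ can a randomised algorithm decide, in time $L^{2-\epsilon}d^{O(1)}$, whether two lists of $L$ vectors in $\{0,1\}^d$ contain an orthogonal pair with one vector from each list. This follows from the randomised Strong Exponential Time Hypothesis [14].

## 3 Results

### 3.1 The number of matrix multiplications

Let $W^+$ and $W^-$ be the entrywise positive and negative parts of $W$.

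**Theorem 1.** *A forward pass at resolution $\rho$ can be computed, with probability at least $1-1/N$, from*

$$r=O(\sqrt\rho\,\log^{3/2}N)$$

*matrix products $FW^\pm$ with $O(\log N)$-bit entries. Each $F$ is obtained by applying a scalar function to the input times. All products can be formed in parallel, and each spike time is recovered from its own $r$ entries in time $\tilde O(\sqrt\rho)$.*

By comparison, sampling the potential on a fixed grid requires order $\rho$ points in the worst case. The bump in Eq. (3) of the Appendix has height $h$, width $2h$ and bounded total weight, and it can hide between two grid points.

**Theorem 2.** *Let $n$ and $\rho$ be sufficiently large. Finding an $\eta$-accurate spike time with probability $2/3$ requires $\Omega(g/\kappa)$ product queries in the worst case, in each of these settings:*

1. *the weights lie in $\{-1,0,1\}$ and $\tau>0$ is arbitrary;*
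2. *the weights are non-negative and $\tau>1$;*
3. *the layer has unit scale, so that $g=\Theta(n^{1/4})$.*

*If the weights are non-negative and $\tau\le1$, then $O(\log\rho)$ adaptive queries on $O(\log(n\rho))$-bit words suffice.*

Since $n$ queries can read all the weights, Theorems 1 and 2 determine the number of queries up to logarithmic factors. At unit scale it is $n^{1/4}$, even though the threshold may be missed by 25%.

For excitatory neurons with $\rho=n^2$ and logarithmic word length, the number jumps from $O(\log n)$ to $\Omega(n/\log n)$ as $\tau$ passes $1$. This is the point at which the peak of the alpha function enters the input window.

### 3.2 Running time

An algorithm could share work between neurons and examples in ways that product queries do not capture. The next result covers all algorithms.

**Theorem 3.** *Assume the OV hypothesis. Let $b$, $m$ and $\rho$ grow as fixed positive powers of $n$, and let $\epsilon>0$. In each of the three settings of Theorem 2, no bounded-error algorithm computes the forward pass in time $O((bmg)^{1-\epsilon})$. This holds even after polynomial-time preprocessing of the weights.*

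The proof needs only one output bit per example, namely whether any neuron fires. Two further neurons turn this bit into a first-spike classification: one is excited strongly by the whole layer, and the other by a late pulse. Thus predicting labels with one hidden layer is already hard.

The exponent is attained for wide layers and large batches. If $n\le\min(b,m)^{0.17}$, one product takes time $(bm)^{1+o(1)}$ [15]. Using Theorem 1 when $\sqrt\rho\le n$, and the event-driven algorithm otherwise, gives time $(bmg)^{1+o(1)}$.

### 3.3 Exact spike times and backpropagation

The hard instances keep the potential near the threshold for a long time. A threshold drawn from a wide enough range makes this unlikely, whatever the weights and inputs are.

**Theorem 4.** *Let $1\le G\le n$ be an integer. After sorting each example, each task below can be performed exactly with $O(G)$ matrix multiplications whose three dimensions are $b,n,m$ in some order. Apart from forming the factors, the additional work is as stated.*

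1. *The forward pass, when $\theta$ is drawn independently of the inputs and weights with density at most $1/\sigma$, and $\|w_j\|_1\le\rho\sigma$: expected work $O(bm(G+n/G+n\rho/G^2))$.*
2. *The forward pass for any threshold, when the weights are non-negative and $\tau\le1$: work $O(bm(G+n/G))$.*
3. *The backward pass for arbitrary weights, given the output spike times and the loss derivatives with respect to them: work $O(bm(G+n/G))$, plus $O(Gn(b+m))$ to assemble the results. As usual, we assume that each output spike has $V'>0$ and does not coincide with an input.*

Table 1 collects the consequences for square layers, using the bound $\omega<2.372$ on the matrix multiplication exponent [16]. We take $G\approx n^{0.376}$ in part 1 and $G\approx n^{0.314}$ in parts 2 and 3.

| Task | Upper bound | Lower bound under OV |
|---|---|---|
| Forward, weights in $\{-1,0,1\}$, $\rho=n^2$ | $\tilde O(n^3)$ | $n^{3-o(1)}$ |
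| Forward, non-negative weights, $\tau>1$, $\rho=n^2$ | $\tilde O(n^3)$ | $n^{3-o(1)}$ |
| Forward, unit scale | $O(n^{2.63})$ | $n^{9/4-o(1)}$ |
| Exact forward, non-negative weights, $\tau\le1$ | $O(n^{2.69})$ | |
| Exact forward, weight norms as at unit scale, $\theta$ uniform in $[1,2]$ | $O(n^{2.75})$ expected | |
| Exact backward, arbitrary weights | $O(n^{2.69})$ | |

*Table 1. Cost of one layer when $b=m=n$.*

### 3.4 Memory traffic

Matrix multiplication is fast on parallel hardware partly because it reuses data. With a fast memory of $M$ words, it performs order $\sqrt M$ operations per word transferred [13]. The event-driven algorithm loses this advantage, because every example visits the weights in a different order.

A *schedule* performs each step of the event-driven algorithm once. It may interleave the pairs $(s,j)$ arbitrarily, but keeps the steps of each pair in order. A step needs the state of the pair, the input spike and the corresponding weight in fast memory. Each of these occupies at least one word.

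**Theorem 5.** *Let $b$ be at most polynomial in $n$. Suppose that the examples have independent, uniformly random orders of their $n$ spikes, and that every pair is processed through all $n$ inputs. With probability $1-o(1)$ as $n\to\infty$, every schedule makes at least*

$$\Omega\!\left(\frac{bmn}{M/n+\log n}\right)-M$$

*transfers. In contrast, if $b,m\ge\sqrt M$ and $M$ is at least a large constant times $r$, the $\eta$-accurate algorithm of Theorem 1 can be run with $O(bmn\sqrt{r/M}+bm)$ transfers and $\tilde O(bm(n+\sqrt\rho))$ operations.*

All inputs are processed whenever neurons wait for their last input, as they typically do in the slow regime reported in [3]. At unit scale with $b=m=M=n$, the two transfer counts are $\Omega(n^3/\log n)$ and $\tilde O(n^{21/8})$. This improvement does not use fast matrix multiplication.

## 4 Discussion

The observation of Comşa et al. [3] holds in a strong form. At resolution $n^2$, their event-driven algorithm has the optimal worst-case exponent unless the OV hypothesis fails. At lower resolution, about $\sqrt\rho$ matrix multiplications suffice, and this number cannot be improved polynomially in the product model.

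The hardness does not come from the Lambert function, since it is already hard to decide whether a neuron fires. It comes from searching over time for a crossing. Once the crossings are known, the gradients can be computed in subcubic time.

The construction for signed weights uses only that $\alpha(t)-\max(t,0)$ has a Lipschitz derivative. After rescaling, it therefore applies to the non-leaky kernel of [2] and to the differences of exponentials in [4, 5, 6]. It concerns the first spike alone, so the reset rule is irrelevant.

Our results are asymptotic, and we report no experiments. Theorems 2 and 3 concern worst-case weights, and trained networks may be easier. They bound total work and do not rule out the reductions in parallel depth obtained in [6]. The optimal exponents for the last four rows of Table 1 remain open.

## A Appendix

We write $t_+=\max(t,0)$. The function $\alpha$ is bounded and $1$-Lipschitz. Its derivative jumps by $1$ at zero, and $|\alpha''(t)|=\tau|\tau t-2|e^{-\tau t}\le2\tau$ for $t>0$.

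### A.1 One neuron performs many orthogonality tests

For $u,v\in\{0,1\}^{G\times d}$, let $k_c=\sum_{\ell}u_{c\ell}v_{c\ell}$ be the inner product of their $c$-th rows.

**Lemma 1.** *In settings 1 and 2 of Theorem 2, for all $G,d\ge1$ there are $\theta,\eta>0$, input times $x(u)$ and weights $w(v)$ on $O(Gd)$ inputs such that:*

- *each weight depends on at most one bit of $v$, and $\|w(v)\|_1=O(G^2d^3)\,\eta$;*
- *every $\eta$-accurate spike time is finite if some $k_c=0$, and infinite otherwise;*
- *all numbers have $O(\log(2Gd))$ bits and are computable in time polynomial in $Gd$.*

*If $Gd$ is at most a small constant times $n^{1/4}$, there is also a unit-scale encoding on $n$ inputs, with $O(\log n)$-bit numbers, the same dependence on $v$ and the same firing behaviour.*

*Proof.* We arrange that $\sup V\ge\theta+2\eta$ if some $k_c=0$, and $\sup V\le\theta-2\eta$ otherwise. This gives the second property with a spare margin of $\eta$, which absorbs rounding to the stated precision. Let $\Lambda(t)=(h-|t|)_+$.

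**Signed weights.** Put $h=1/(8(1+\tau)Gd)$ and $a_c=(2c-1)h$ for $1\le c\le G$. Four spikes at times $(-h,0,0,h)$ with weights $(1,-1,-1,1)$ produce

$$\Delta(t)=\alpha(t+h)-2\alpha(t)+\alpha(t-h).$$

The same second difference of $t_+$ equals $\Lambda$. The derivative of $\alpha(t)-t_+$ is $2\tau$-Lipschitz, so $|\Delta-\Lambda|\le2\tau h^2$ everywhere.

For each $c$, place one such group of pulses at $a_c$. For each $(c,\ell)$, add a group with weights multiplied by $-v_{c\ell}$. It is centred at $a_c$ if $u_{c\ell}=1$ and is silent otherwise. All spike times lie in $[0,1]$, and $V(t)=\sum_c(1-k_c)\Delta(t-a_c)$. Since $|1-k_c|\le d$,

$$\Big|V(t)-\sum_c(1-k_c)\Lambda(t-a_c)\Big|\le2\tau h^2Gd\le h/4.\tag{2}$$

The supports of the tents have disjoint interiors. Thus $V(a_c)\ge3h/4$ if $k_c=0$, while $V\le h/4$ everywhere if all $k_c\ge1$. Take $\theta=h/2$ and $\eta=h/8$. There are $4G(d+1)$ inputs, so $\|w\|_1/\eta=O(G^2d^2)$.

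**Unit scale.** Eq. (2) also holds for every smaller $h$. Copy each input $q=\lfloor n/(4G(d+1))\rfloor$ times, divide the weights by $\sqrt n$, and take $h=2\sqrt n/q$. This $h$ is $O(Gd/\sqrt n)$, which is small enough under the assumption on $Gd$. The potential is multiplied by $q/\sqrt n=2/h$. Hence $\theta=1$, $\eta=1/4$ and $\|w\|_2\le1$.

**Non-negative weights.** We first hold the potential on a plateau with $G$ equal ripples. We then flatten ripple $c$ whenever $k_c\ge1$.

Let $\tau>1$ and $h=c_0/(Gd)$, where $c_0>0$ is sufficiently small in terms of $\tau$. The nodes $z_c=1/\tau+2ch$, for $0\le c\le G$, then lie in $[0,1]$. This is the only use of $\tau>1$. Call $[z_{c-1},z_c]$ window $c$, and let $a_c$ be its midpoint.

Define a continuous piecewise linear function $Q$ as follows:

- $Q=0$ for $t\le0$;
- $Q(t)=e\tau t$ on $[0,z_0]$, which is the tangent to $e^{\tau t}$ at $z_0$;
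- on each window, $Q$ is the chord of $e^{\tau t}$;
- after $z_G$, $Q$ is the tangent to $e^{\tau t}$ at $z_G$.

Then $U=e^{-\tau t}Q$ is the potential produced by pulses at $0,z_0,\dots,z_G$. The weight at time $z$ is $e^{-\tau z}$ times the jump in the slope of $Q$. At $0$ it is $e\tau$. Comparing the slope of a chord with the tangent slopes at its ends shows that each window contributes $\tau^2h+O(h^2)$ to the weight at each of its two endpoints.

Outside the windows, $U\le1$ by convexity of $e^{\tau t}$. Inside them, the error formula for linear interpolation gives

$$U(a_c+y)=p-\tfrac12\tau^2y^2+O(h^3),\qquad |y|\le h,\quad p=1+\tfrac12\tau^2h^2.$$

We next use the exact identity

$$H(y):=e^{\tau h}\alpha(y+h)-2\alpha(y)+e^{-\tau h}\alpha(y-h)=e^{-\tau y}\Lambda(y).\tag{3}$$

Put $\lambda=\tau^2h/(2d)$. We claim that non-negative weights can produce

$$V(t)=U(t)-\lambda\sum_ck_cH(t-a_c).$$

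Fix $(c,\ell)$ and abbreviate its two bits to $u,v$. At $a_c$ we need weight $2\lambda uv$. This is supplied by an input of weight $2\lambda v$ that spikes only if $u=1$. At the two endpoints we need weights $-\lambda e^{\pm\tau h}uv$, and we write

$$-uv=(1-u)v+(1-v)-1.$$

The first term is an input with weight proportional to $v$ that spikes only if $u=0$. The second is a pulse with weight proportional to $1-v$. The last term is subtracted from the existing pulse at that endpoint. Summed over $\ell$, this subtraction is $d\lambda e^{\pm\tau h}=\tau^2h/2+O(h^2)$, which is less than the window's contribution to that pulse. This proves the claim. There are $O(Gd)$ inputs, with total weight $O(1)$.

Let $\gamma=\tau^2h^2/(8d)=\lambda h/4$. For small $c_0$, the $O(h^3)$ term is at most $\gamma/4$ in absolute value, and $e^{-\tau h}\ge1/2$. If $k_c=0$, then $V(a_c)\ge p-\gamma/4$. If $k_c\ge1$, then throughout window $c$,

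$$V(a_c+y)\le p-\tfrac12\tau^2y^2-\tfrac12\lambda(h-|y|)+\gamma/4\le p-3\gamma/4.$$

The last step uses the quadratic term when $|y|\ge h/2$ and the linear term otherwise. Outside the windows, $V\le1\le p-\gamma$. Take $\theta=p-\gamma/2$ and $\eta=\gamma/8$. Then $\|w\|_1/\eta=O(d/h^2)=O(G^2d^3)$. ∎

### A.2 Proof of Theorem 1

Rescale so that $\|w_j\|_1\le1$ and $\eta=1/\rho$, and put $K=e^\tau$. For each pair $(s,j)$,

$$V=e^{-\tau t}(P^+-P^-),\qquad P^\pm(t)=\sum_iw_i^\pm e^{\tau x_i}(t-x_i)_+,$$

where silent inputs are omitted. We approximate each of the two convex functions $P=P^\pm$ to within $\eta/8$. We know that $P(0)=0$. Two products give the sums $A,B$ of Eq. (1) for $w^\pm$, and hence $P$ on $[1,\infty)$.

**Coefficients.** For a dyadic interval $I=[y,z]\subseteq[0,1]$, define

$$c_I=\frac{P(y)+P(z)}2-P\Big(\frac{y+z}2\Big)=\frac12\sum_iw_i^\pm e^{\tau x_i}\operatorname{dist}(x_i,\mathbb R\setminus I).$$

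Any fixed sum of these coefficients is therefore computed, for all pairs at once, by one product $FW^\pm$. The coefficients are non-negative, and those of the intervals of length $2^{-k}$ sum to at most $K2^{-k}/4$. Moreover, $P$ lies within $2c_I$ of its chord on $I$, because the difference is concave, vanishes at the endpoints and equals $c_I$ at the midpoint.

Let $D$ be the least integer with $K2^{-D}\le\eta/8$, and put $\delta=\eta/(16(D+4))$. Let $G$ be the least power of two with $G^2\ge K/\delta$, so that $G=O(\sqrt{\rho\log\rho})$. Call $I$ *coarse* if $|I|>1/G$, and *fine* if $2^{-D}<|I|\le1/G$. Then

$$\sum_{I\text{ fine}}c_I\le\frac K{2G}.\tag{4}$$

**Products.** Compute the $G-1$ coarse coefficients individually, and set $\hat c_I=c_I$ for them. Hash the fine intervals into $G$ buckets with a pairwise independent function, and compute the sum in each bucket.

By Eq. (4), the sum in the bucket of $I$ exceeds $c_I$ by at most $K/(2G^2)\le\delta/2$ in expectation. The excess is therefore at most $\delta$ with probability at least $1/2$. Repeat with $R=O(\log N)$ independent hash functions, and let $\hat c_I$ be the smallest estimate. There are $O(bm\rho)$ choices of pair, sign and interval. With probability at least $1-1/N$, all of them satisfy

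$$c_I\le\hat c_I\le c_I+\delta.$$

We have used $O(GR)=O(\sqrt\rho\log^{3/2}N)$ products.

**Recovery.** Start from $[0,1]$ and the known values at its ends. Split an interval if it is coarse, or if it is fine and $\hat c_I>2\delta$. When splitting $[y,z]$, assign to its midpoint the value $(\hat P(y)+\hat P(z))/2-\hat c_I$. Interpolate linearly on the intervals left unsplit.

Every split fine interval has $c_I>\delta$. By Eq. (4) there are at most $K/(2G\delta)\le G/2$ of them. Recovery therefore visits $O(G)$ intervals and takes $O(GR)$ steps. We abort if this bound is exceeded.

The error at the nodes grows by at most $\delta$ per fine level, so it is at most $D\delta$. An unsplit interval has $c_I\le2\delta$ or $c_I\le K2^{-D}/4$. Hence

$$|\hat P-P|\le D\delta+4\delta+K2^{-D}/2\le\eta/8.$$

It follows that $\hat V=e^{-\tau t}(\hat P^+-\hat P^-)$ is within $\eta/4$ of $V$ at all times. Its first crossing of $\theta$ is thus $\eta/4$-accurate.

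**Precision.** Rounding the factors to $O(\log N)$ bits changes each product entry by at most $\delta/10$. The tree still has $O(G)$ nodes, and the error in $\hat V$ stays below $\eta/2$ if $A,B$ are computed to a further constant number of bits. Times beyond $O(\log\rho)$ can be ignored, since there $|V|\le\eta$.

Each of the $O(G)$ pieces of $\hat V$ has the form (1), and so splits into at most two monotone parts. Evaluate $\hat V$ at their endpoints to within $\eta/8$, and bisect in the first part where the computed value reaches $\theta$. Return $\infty$ if there is none. This gives an $\eta$-accurate time in $\tilde O(G)$ steps. ∎

### A.3 Proof of Theorem 2

We use the following result [17]. If two parties hold subsets of $\{1,\dots,G\}$, deciding whether these intersect with probability $2/3$ requires $\Omega(G)$ bits of communication, even with shared randomness.

Apply Lemma 1 with $d=2$ and with $G$ a small constant multiple of $g$. Pad with zero weights to obtain $n$ inputs. Let $u$ consist of ones, so that both parties know $x$. Set $v_{c1}=0$ exactly when $c$ belongs to the first set, and $v_{c2}=0$ exactly when it belongs to the second. An accurate spike time is then finite exactly when the sets intersect.

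Every weight can be assigned to a party that knows it. To answer a query, each party combines the terms of its own weights and announces the result. This costs $2\kappa$ bits, so $\Omega(g/\kappa)$ queries are necessary.

Now suppose that the weights are non-negative and $\tau\le1$. Then $V$ is non-decreasing on $[0,1]$ and is $\rho\eta$-Lipschitz. One query estimates $V(t)$ to within $\eta/8$ at any chosen $t$.

If the estimate at $1$ reaches $\theta$, bisection finds $t<t'$ with $t'-t\le1/(2\rho)$, such that the estimate is below $\theta$ at $t$ and at least $\theta$ at $t'$. This takes $O(\log\rho)$ queries, and $t$ is $\eta$-accurate. Otherwise $V\le\theta+\eta/8$ on $[0,1]$. Two more queries then give $A$ and $B$, which determine $V$ afterwards to the required accuracy. ∎

### A.4 Proof of Theorem 3

Suppose that such an algorithm exists, and take an OV instance with lists of length $L$ in dimension $d$. Put $n=\lceil L^\delta\rceil$ for a small constant $\delta>0$, so that $bg\le L$ and $m\le L$.

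Let $G=\lfloor c_1g/d^2\rfloor$, with $c_1>0$ a small constant. If $G=0$, then $d\ge L^{\Omega(1)}$, and exhaustive search already takes time $d^{O(1)}$. Otherwise the encoding of Lemma 1 fits within $n$ inputs and resolution $\rho$.

Encode each group of $G$ vectors from the first list as one example, using them as the rows of $u$. Encode each vector of the second list as one neuron, repeating it in every row of $v$. A neuron fires on an example exactly when its vector is orthogonal to one of the example's vectors.

Group the examples into batches of $b$ and the neurons into layers of $m$, repeating vectors to fill incomplete groups. Building all batches and layers, and preprocessing the layers, takes $Ln^{O(1)}$ time. This is $O(L^{3/2})$ for small $\delta$.

Run every batch through every layer. Repeat each run $O(\log L)$ times and take a majority vote on whether any neuron fires. This decides the OV instance in additional time

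$$O\!\left(\frac{L^2}{bmG}\,(bmg)^{1-\epsilon}\log L\right)=O\big(L^2d^2(bmg)^{-\epsilon}\log L\big)=L^{2-\Omega(1)}d^2,$$

contradicting the hypothesis. ∎

### A.5 Proof of Theorem 4

**Part 1.** For each example, take as checkpoints the multiples of $1/G$ in $[0,1]$ and the time of every $\lceil n/G\rceil$-th spike. They divide $[0,1]$ into at most $2G$ blocks. Each block has length at most $1/G$ and at most $n/G$ spikes in its interior.

With $O(G)$ products we obtain, for every pair, the sums $A,B$ at every checkpoint. Using the entrywise absolute value of $W$, we also obtain the total absolute weight $\mu_I$ arriving in the interior of each block $I$.

On that interior, the measure $V''$ has total variation at most $\mu_I+2\tau\|w\|_1|I|$. A function differs from its chord by at most $|I|/4$ times this variation. If $V_I^*$ is the larger endpoint value, then

$$\max_IV\le V_I^*+e_I,\qquad e_I=\frac{\mu_I+2\tau\|w\|_1|I|}{4G},\qquad \sum_Ie_I\le\frac{(1+2\tau)\|w\|_1}{4G}.$$

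Go through the blocks in order, skipping $I$ if $V_I^*+e_I<\theta$. Otherwise run the event-driven algorithm on $I$, starting from the known sums at its left end, and stop if it finds a crossing. If no block contains one, solve Eq. (1) on $[1,\infty)$. The result is always exact.

At most one scan succeeds. An unsuccessful scan of $I$ implies $V_I^*<\theta\le V_I^*+e_I$. Neither endpoint of this range depends on $\theta$, so the event has probability at most $e_I/\sigma$. The expected number of scans is therefore $O(1+\rho/G)$, and each costs $O(n/G)$.

**Part 2.** Here $V$ is non-decreasing on $[0,1]$. We may take $e_I=0$, and at most one block is scanned.

The algorithm also has an $\eta$-accurate version on the word RAM, the model of Theorem 3. Using $O(\log N)$-bit numbers, find the first checkpoint whose computed potential reaches $\theta$. Scan the preceding block, and return its right end if no earlier crossing is found. Monotonicity guarantees accuracy.

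**Part 3.** Let $\mathcal L$ be the loss. Put $q_{sj}=(\partial\mathcal L/\partial T_{sj})/V'_{sj}(T_{sj})$, and omit silent pairs from all sums. Implicit differentiation of $V(T)=\theta$ shows that we must compute

$$V'_{sj}(T_{sj})=\sum_iw_{ij}\alpha'(T_{sj}-x_{si}),$$

$$\frac{\partial\mathcal L}{\partial w_{ij}}=-\sum_sq_{sj}\alpha(T_{sj}-x_{si}),\qquad \frac{\partial\mathcal L}{\partial x_{si}}=\sum_jq_{sj}w_{ij}\alpha'(T_{sj}-x_{si}).$$

Divide the sorted spikes of each example into at most $G$ consecutive groups of size at most $\lceil n/G\rceil$. Let $k(s,j)$ be the number of groups that lie entirely before $T_{sj}$. For each pair, at most one further group contributes. We add its terms directly, at total cost $O(bmn/G)$.

The remaining triples $(s,i,j)$ have indicator

$$\sum_{k=1}^G\mathbf 1[i\text{ is in the first }k\text{ groups of }s]\;\mathbf 1[k(s,j)=k].$$

For $x<T$, both $\alpha(T-x)$ and $\alpha'(T-x)$ are sums of two products of a function of $x$ and a function of $T$. Restricted to these triples, each kernel is therefore a sum of $2G$ terms $E_{si}Y_{sj}$. With $\circ$ denoting the entrywise product, such a term contributes

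$$Y\circ(EW),\qquad -E^{\mathsf T}(q\circ Y),\qquad E\circ\big((q\circ Y)W^{\mathsf T}\big)$$

to the three sums respectively. Each takes one matrix multiplication. ∎

### A.6 Proof of Theorem 5

A *run* is a non-empty set of consecutive positions in the spike order of one example.

**Lemma 2.** *With probability $1-o(1)$, the following holds for every set $J$ of at most $n/2$ inputs and every $p\ge1$. Any $p$ disjoint runs that contain only inputs from $J$ have total length at most $3(p+|J|)\log_2(bn)$.*

*Proof.* For $|J|=k$, there are at most $n^k(bn^2)^p\le(bn)^{2(p+k)}$ choices of the set and the runs. Any $\ell$ specified positions all hold inputs from $J$ with probability at most $(k/n)^\ell\le2^{-\ell}$. The failure probability is thus at most $\sum_{p,k\ge1}(bn)^{-(p+k)}=o(1)$. ∎

Divide a schedule into $\Phi$ phases of $M$ transfers each, the last possibly shorter. During a phase, at most $2M$ weights, input spikes and previously created states are ever in fast memory. Let $J_j$ be the set of inputs whose weights to neuron $j$ are present at some point in the phase.

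At most $4M/n$ neurons have $|J_j|>n/2$. Each performs at most one step per available spike, so together they perform at most $8M^2/n$ steps.

The steps of any other neuron form one run in each example that it works on, and Lemma 2 applies to these runs. Their total number over all neurons is at most $2M$ plus the number of pairs started in this phase. Also $\sum_j|J_j|\le2M$. Each pair is started once, so summing over the phases gives

$$bmn\le\Phi\big(8M^2/n+12M\log_2(bn)\big)+3bm\log_2(bn).$$

For large $n$, the last term is at most $bmn/2$. The schedule makes at least $M(\Phi-1)$ transfers, which proves the lower bound.

For the upper bound, hold the $r$ accumulators of each pair in a tile of $S$ examples and $S$ neurons, where $S=\Theta(\sqrt{M/r})$. For $i=1,\dots,n$, load the $S$ spike times and the $S$ weights with index $i$, and update the tile. The entries of the matrices $F$ are computed from the spike times as needed.

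A spike lies in the interior of at most one dyadic interval per level. It therefore affects only $O(\log^2N)$ accumulators per pair. Recovery takes place in fast memory, one pair at a time. Each of the $O(bm/S^2)$ tiles needs $O(Sn+S^2)$ transfers and $\tilde O(S^2(n+\sqrt\rho))$ operations, which gives the stated totals. ∎
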